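\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\title{\textbf{A Universal Rank Law for Typical Extreme Points of Balanced Spectrahedra}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
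The $n\times n$ density matrices orthogonal to a fixed $m$-dimensional space of traceless matrices form a spectrahedron whose extreme points have rank $O(\sqrt m)$. We determine the rank of the extreme point that maximizes a uniformly random linear functional, assuming that the constraints are \emph{balanced}. This is a deterministic condition, and it holds whenever the spectrahedron is invariant under an irreducible orthogonal or unitary group. For $n^{1/3+\varepsilon}\le m\le n^{2-\varepsilon}$, the rank is $(c+o(1))\,m^{3/5}n^{-1/5}$ with high probability, where $c$ is explicit and depends only on whether the matrices are real or complex. In this range we also find the optimal value to second order and the maximizer in trace norm. For $m\le n^{1/3-\varepsilon}$, the rank is one with high probability. For example, a typical extreme state on $\bbC^d\otimes\bbC^d$ with maximally mixed marginals has rank about $0.932\,d^{4/5}$, whereas Parthasarathy's bound is about $\sqrt2\,d$. Further applications concern quantum channels, multipartite marginals and correlation matrices with prescribed zeros.
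\end{abstract}

\tableofcontents

\section{Introduction}

Let $V$ be an $m$-dimensional real vector space of traceless self-adjoint $n\times n$ matrices over $\bbF=\bbR$ or $\bbC$. It determines the \emph{spectrahedron}
\begin{equation}\label{eqn:C}
\sC=\{X\succeq 0:\ \Tr X=1\mbox{ and }\Tr BX=0\mbox{ for every }B\in V\}.
\end{equation}
Every bounded spectrahedron containing a positive definite matrix takes this form after a congruence that sends its determinant-maximizing point to $I/n$. A linear functional with a uniformly random direction almost surely has a unique maximizer on $\sC$. We call this maximizer the \emph{typical extreme point} of $\sC$, and we ask for its rank.

Barvinok \cite{barvinok} and Pataki \cite{pataki} showed that all extreme points have rank $O(\sqrt m)$, a fact on which low-rank methods for semi-definite programming rest \cite{burer}. Waghmare and Panaretos \cite{wp} characterized the extreme points in arbitrary dimension, and used the rank bound to reduce optimization problems in statistics and quantum mechanics. The bound has well-known versions for correlation matrices \cite{li}, quantum channels \cite{choi} and states with given marginals \cite{parthasarathy}, and the question of when it is attained is still being studied \cite{bala}. These results describe the worst case. They do not say which rank optimization usually produces.

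We answer this for \emph{balanced} constraints (Definition \ref{def:balanced}), a class that includes every spectrahedron \eqref{eqn:C} with an irreducible symmetry group. The answer depends on $V$ only through its dimension. Put $\beta=1$ for $\bbF=\bbR$ and $\beta=2$ for $\bbF=\bbC$. If $n^{1/3+\varepsilon}\le m\le n^{2-\varepsilon}$, then with high probability the typical extreme point has rank $(1+o(1))r$, where
\begin{equation}\label{eqn:r}
r=c_\beta\,m^{3/5}n^{-1/5},\qquad c_\beta=\frac{2}{3\pi}\Big(\frac{15\pi}{4\beta}\Big)^{3/5},\qquad c_1\approx0.932,\quad c_2\approx0.615.
\end{equation}
This is smaller than the Barvinok--Pataki bound by a factor of order $(n^2/m)^{1/10}$. If $m\le n^{1/3-\varepsilon}$, the rank is one with high probability.

The closest earlier work concerns the elliptope, where $m=n-1$. Hastings \cite{hastings} predicted that the ground state of the infinite-component spin glass, which is the typical extreme correlation matrix, has rank of order $n^{2/5}$. Aspelmeier and Moore \cite{am} supported this numerically and explained it by balancing two costs. Their heuristic extends to our setting: spreading $X$ over the top $k$ eigenvectors of the objective costs about $(k/n)^{2/3}$, and restoring the constraints costs about $m/(nk)$. The optimal value over the elliptope is known to first order \cite{ms}. Solution ranks of random Max-Cut relaxations are studied in the recent preprints \cite{bn,ors}, and we claim no priority for the elliptope. When the constraints are also Gaussian, Amelunxen and B\"urgisser \cite{ab} expressed the distribution of the rank by integral formulas. We know of no earlier rank law for a general class of deterministic constraints, or for quantum channels and marginals in particular.

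There are two difficulties. The rank is discontinuous, so an approximate maximizer does not bound it from above. Also, general constraints do not commute and are not attached to independent rows of the objective, so they cannot be removed one at a time. We therefore construct the exact solution of the optimality conditions by iteration. By the criterion of \cite{wp}, a point is extreme when the compressions of the constraints to its range span all self-adjoint operators there. We prove a quantitative form of this property on the top eigenvectors of the objective, and it makes the iteration contract as long as certain operator norms remain small. We then observe that each iterate is a Lipschitz function of the eigenvectors. The matrix Poincar\'e inequality of Huang and Tropp \cite{ht} converts this into the operator norm bounds needed for the next step.

Section \ref{sec:background} collects the probabilistic tools. Section \ref{sec:results} states and proves the results. Section \ref{sec:graphs} treats correlation matrices and graph patterns, and Section \ref{sec:applications} gives applications in statistics and quantum mechanics.

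\section{Background and Notation}\label{sec:background}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, $|\cdot|$ for the Euclidean norm of a vector, and $\langle A,B\rangle=\Tr A^*B$. The matrix units are $E_{ij}$. The space of self-adjoint matrices is $\sS$, and its traceless part has dimension $n_\star=n-1+\beta n(n-1)/2$. The map $A\mapsto A_+$ to the positive part is $1$-Lipschitz for $\|\cdot\|_2$.

An event has \emph{overwhelming probability} if, for every $p$, its probability is at least $1-n^{-p}$ for large $n$. We write $\xi\prec\zeta$ if $|\xi|\le n^\delta\zeta$ with overwhelming probability for every $\delta>0$. Such statements are uniform in the deterministic parameters involved. If $\zeta\ge n^{-C}$ is deterministic and $|\xi|\le n^C$, then $\xi\prec\zeta$ implies $\bbE|\xi|\prec\zeta$. The symbols $\lesssim$ and $\asymp$ hide constants.

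Let $W\in\sS$ have density proportional to $\exp(-\beta n\Tr W^2/4)$, so that its direction is uniform. We can write
\[
W=O(2I-H)O^*,\qquad H=\diag(h_1\le\dots\le h_n),
\]
where $O$ is Haar distributed on $SO(n)$ or $U(n)$ and independent of $H$. Define $\gamma_i$ by $\int_0^{\gamma_i}\frac1{2\pi}\sqrt{u(4-u)}\,du=i/n$. Eigenvalue rigidity \cite{eyy} gives
\begin{equation}\label{eqn:rigidity}
\max_i|h_i-\gamma_i|\prec n^{-2/3}.
\end{equation}

For a skew-adjoint $\Omega$, let $\partial_\Omega f(O)$ be the derivative of $f(Oe^{u\Omega})$ at $u=0$. Sums over $\Omega$ run through an orthonormal basis of the skew-adjoint matrices. Haar measure satisfies the Poincar\'e inequality $\operatorname{Var}f\le\frac Cn\bbE\sum_\Omega|\partial_\Omega f|^2$ \cite[Chapter 5]{meckes}. The following consequence is due to Huang and Tropp \cite{ht}. We recall the short proof.

\begin{lemma}[Matrix Poincar\'e Inequality]\label{lem:poincare}
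Let $f(O)$ be a rectangular matrix whose size, norm and Lipschitz constant are at most $n^C$, and let $\zeta\ge n^{-C}$ be deterministic. If
\begin{equation}\label{eqn:proxy}
\frac1n\Big\|\sum_\Omega(\partial_\Omega f)^*(\partial_\Omega f)\Big\|+\frac1n\Big\|\sum_\Omega(\partial_\Omega f)(\partial_\Omega f)^*\Big\|\prec\zeta,
\end{equation}
then $\|f-\bbE f\|^2\prec\zeta$.
\end{lemma}

\begin{proof}
By dilation we may assume that $f$ is self-adjoint. Let $M=f(O)-f(O')$ with $O'$ an independent copy of $O$, and let $q$ be odd. Then $\bbE M^q=0$. The Poincar\'e inequality for $(O,O')$, applied to the entries of $M^q$, gives
\[
\bbE\Tr M^{2q}\le\frac Cn\bbE\sum\|\partial(M^q)\|_2^2\le\frac{C'q^2}{n}\bbE\Tr\Big[M^{2q-2}\sum(\partial M)^2\Big].
\]
By H\"older's inequality, $\bbE\Tr M^{2q}\le(C'q^2)^q\,\bbE\Tr[\frac1n\sum(\partial M)^2]^q$. Jensen's and Markov's inequalities with $q$ large finish the proof.
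\end{proof}

If $\partial_\Omega f$ is a sum of boundedly many terms, it suffices to bound the left side of \eqref{eqn:proxy} for each term. We call this quantity the \emph{contribution} of the term. It does not increase when $f$ is composed with a fixed orthogonal projection. We use two rules.

\medskip\noindent\emph{Rule 1.} A \emph{flattening} of a tensor is the matrix obtained by dividing its indices into row and column indices. Suppose a term is formed by joining an index of a tensor $x$ to an index of a tensor $y$ through $\Omega$. At the cost of a constant, we may let $\Omega$ run through all matrix units. The resulting block row or block column is a Kronecker product of flattenings of $x$ and $y$. Hence the contribution is at most $C/n$ times the sum of two products of squared norms of flattenings, one with both joined indices among the rows and one with both among the columns.

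For instance, the matrix $x\Omega y$ contributes at most $\frac Cn(\|x\|^2\|y\|_2^2+\|x\|_2^2\|y\|^2)$. For a family of matrices $x=(x_k)$, put $\alpha(x)=\sup_{|c|=1}\|\sum c_kx_k\|_2^2$, with coefficients in $\bbF$. Then the linear map $c\mapsto\sum c_{kl}x_k\Omega y_l$, with the Hilbert--Schmidt norm on its range, contributes at most
\begin{equation}\label{eqn:rule}
\frac Cn\Big[\alpha(x)\alpha(y)+\Big\|\sum x_kx_k^*\Big\|\,\Big\|\sum y_l^*y_l\Big\|\Big].
\end{equation}
Either family may consist of a single matrix.

\medskip\noindent\emph{Rule 2.} If a real vector $d(O)$ satisfies $|\partial_\Omega d|\le L\|\Omega\|_2$ for all $\Omega$, then $\sum_\Omega(\partial_\Omega d)(\partial_\Omega d)^{T}\preceq L^2I$. So a term $\sum_l(\partial_\Omega d_l)M_l$ contributes at most $\frac{L^2}{n}(\|\sum M_l^*M_l\|+\|\sum M_lM_l^*\|)$.

\section{Problem Statement and Results}\label{sec:results}

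Let $X_\star$ maximize $\Tr WX$ over the spectrahedron \eqref{eqn:C}. The support function of $\sC$ is differentiable almost everywhere, so $X_\star$ is almost surely unique, and therefore extreme. Let $A_1^\circ,\dots,A_m^\circ$ be an orthonormal basis of $V$ and put
\[
\sigma=\Big\|\sum_k(A_k^\circ)^2\Big\|.
\]
The sum does not depend on the basis, and $\sigma\ge m/n$. A \emph{symmetry} of $V$ is an orthogonal or unitary matrix $Q$, according to $\bbF$, with $QVQ^*=V$.

\begin{definition}[Balanced Constraints]\label{def:balanced}
The space $V$ is $\kappa$-balanced if
\begin{enumerate}
\item[(B1)] $\sigma\le\kappa m/n$, and
\item[(B2)] $\|B\|\le\kappa n^{-1/2}\|B\|_2$ for every $B\in V$ that commutes with all symmetries of $V$.
\end{enumerate}
\end{definition}

If the symmetries act irreducibly on $\bbF^n$, every self-adjoint matrix commuting with them is scalar. Then $\sigma=m/n$, condition (B2) concerns only $B=0$, and $V$ is $1$-balanced.

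\begin{theorem}[Rank Law]\label{thm:main}
Fix $\varepsilon>0$ and $\kappa\ge1$. Let $V$ be $\kappa$-balanced with $n^{1/3+\varepsilon}\le m\le n^{2-\varepsilon}$, and put
\[
\mu=\Big(\frac{15\pi m}{4\beta n^2}\Big)^{2/5},\qquad r=\frac{2}{3\pi}n\mu^{3/2}=c_\beta m^{3/5}n^{-1/5}.
\]
There is $\delta_0=\delta_0(\varepsilon)>0$ such that, with overwhelming probability and uniformly in $V$,
\begin{enumerate}
\item $|\rank X_\star-r|\le n^{-\delta_0}r$,
\item $|\Tr WX_\star-(2-\frac57\mu)|\le n^{-\delta_0}\mu$,
\item $\|X_\star-\frac{\beta n}{m}(W-(2-\mu)I)_+\|_1\le n^{-\delta_0}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Few Constraints]\label{thm:few}
Fix $\varepsilon>0$ and $\kappa\ge1$. If $V$ satisfies (B1) and $1\le m\le n^{1/3-\varepsilon}$, then $\rank X_\star=1$ with probability tending to one.
\end{theorem}

\begin{remark}
Some hypothesis on $V$ is necessary. Prescribing a $k\times k$ corner of $X$ to be $I_k/n$ takes $m\asymp k^2$ constraints and forces every point of $\sC$ to have rank at least $k$. The exponents in the range of Theorem \ref{thm:main} are also optimal. Indeed $r\to0$ for $m=o(n^{1/3})$, while for $m=n_\star$ the rank is $n$ and $r\sim c_2n$. We do not know whether (B2) can be dropped.
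\end{remark}

\subsection{Randomly Rotated Constraints}

We work in the eigenbasis of $W$. Put
\[
A_k=O^*A_k^\circ O,\qquad\sA b=\sum_kb_kA_k,\qquad\sA^*Y=(\Tr A_kY)_k,\qquad\Phi=\sA\sA^*.
\]
Then $\partial_\Omega A_k=[A_k,\Omega]$, and the problem is to minimize $\Tr HX$ subject to $X\succeq0$, $\Tr X=1$ and $\sA^*X=0$. From now on, $B$ denotes $\sA b$ for a real unit vector $b$.

The group acts absolutely irreducibly on the traceless self-adjoint matrices. Schur's lemma therefore gives $\bbE A_k=0$ and, for $Y\in\sS$,
\begin{equation}\label{eqn:moments}
\begin{aligned}
\bbE\,\Phi(Y)&=\theta\Big(Y-\frac{\Tr Y}{n}I\Big),\qquad\theta=\frac m{n_\star},\\
\bbE\,A_kYA_l&=\frac{\delta_{kl}}{n_\star}\Big[\frac\beta2(\Tr Y)I+\Big(1-\frac\beta2-\frac1n\Big)Y\Big].
\end{aligned}
\end{equation}
By (B1), $\sigma\asymp n\theta$. For deterministic nonnegative diagonal matrices $a,a'$, define
\[
\langle a\rangle=\frac{\|a\|_2^2}{n},\qquad\alpha(a,a')=\alpha\big((aA_ka')_k\big),\qquad\omega(a,a')=\Big\|\sum_kaA_ka'^2A_ka\Big\|.
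\]
Thus $\alpha$ and $\omega$ are squared norms of flattenings of the tensor $(aA_ka')_{ij}$, and $\alpha$ is symmetric in $a,a'$.

\begin{lemma}\label{lem:flat}
Under (B1), for every $m\ge1$,
\[
\alpha(a,a')\prec\langle a\rangle\langle a'\rangle+\theta\|a\|^2\|a'\|^2,\qquad
\omega(a,a')\prec\sigma\|a\|^2\langle a'\rangle+\langle a\rangle\|a'\|^2/n.
\]
\end{lemma}

\begin{proof}
The tensor has mean zero, and its derivative has the terms $aA_k\Omega a'$ and $a\Omega A_ka'$. By Rule 1, the first term contributes to the two flattenings, up to constants,
\[
\alpha(a,I)\langle a'\rangle+\theta\|a\|^2\|a'\|^2\qquad\mbox{and}\qquad\sigma\|a\|^2\langle a'\rangle+\alpha(a,I)\|a'\|^2/n.
\]
The second term contributes
\[
\langle a\rangle\alpha(I,a')+\theta\|a\|^2\|a'\|^2\qquad\mbox{and}\qquad\sigma\|a\|^2\langle a'\rangle+\langle a\rangle\omega(I,a').
\]
For $a=I$, use instead the tensor $OA_ka'=A_k^\circ Oa'$. It has the same norms and mean zero, and its derivative has only the first term. Since $\alpha(I,I)=1$, Lemma \ref{lem:poincare} proves the claim for $a=I$. Substituting this case above, and using $\langle a\rangle\le\|a\|^2\le n\langle a\rangle$, proves it in general.
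\end{proof}

Until Section \ref{sec:few} we assume the hypotheses of Theorem \ref{thm:main}. Define
\[
\ell=n^{\varepsilon/100},\quad\eta=\ell^{-1/4},\quad\tau=\ell\mu,\quad R=\lceil\ell^{3/2}r\rceil,\quad\nu=\mu\tau^{-1/2}=\eta^2\sqrt\mu,\quad t=\frac{n\theta}2.
\]
Up to a factor $1+O(1/n)$, we have $t=m/(\beta n)=\frac25\mu r$. We use the following relations without comment:
\[
r\asymp n\mu^{3/2},\quad R\asymp n\tau^{3/2},\quad\theta\asymp\mu^{5/2},\quad\sigma\asymp\mu r,\quad\sqrt\mu\lesssim\ell^{-20},\quad r\gtrsim\ell^{60}.
\]
By \eqref{eqn:rigidity}, we may condition on an $H$ with $|h_i-\gamma_i|\le\mu\ell^{-2}$ for all $i$. Only $O$ remains random. We then have
\begin{equation}\label{eqn:h}
h_i=\mu(i/r)^{2/3}+O(\mu\ell^{-2})\quad(i\le R+1),\qquad|h_i-h_j|\lesssim\mu\quad(|i-j|\le r).
\end{equation}

Let $P$ project onto the first $R$ coordinates, which we call \emph{low}. The other coordinates are \emph{high}. For a parameter $v\in[0,\mu]$, let $G$ equal $(H-vI)^{-1}$ on the high block and $0$ on the low block. Put
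\[
g=G^{1/2},\qquad w=g+\mu^{-1/2}P,\qquad\pi(Y)=Y-\frac{\Tr PY}{R}P,
\]
and $\Delta=\{F\succeq0:F=PFP,\ \Tr F=t\}$. The map $\pi$ is an orthogonal projection. Comparing sums with integrals gives
\[
\|G\|\lesssim\tau^{-1},\quad\tfrac1n\Tr G=1+O(\sqrt\tau),\quad\langle G^{3/4}\rangle\lesssim\log n,\quad\langle G\rangle\lesssim\tau^{-1/2},
\]
together with $G\succeq(I-P)/5$, $\langle w\rangle\lesssim1$ and $\|w\|^2=1/\mu$. For $a\in\{I,w\}$, Lemma \ref{lem:flat} yields
\begin{equation}\label{eqn:table}
\begin{gathered}
\alpha(a,I)+\alpha(a,G^{3/4})\prec1,\qquad\alpha(a,G)\prec\tau^{-1/2},\\
\alpha(P,I)+\alpha(P,g)\prec\tau^{3/2},\qquad\alpha(P,P)\prec\theta,\\
\omega(a,I)+\omega(w,w)\prec r,\qquad\omega(g,g)\prec r/\ell,\\
\omega(a,G)\prec r\tau^{-1/2},\qquad\omega(G^{1/4},w)\prec r\nu.
\end{gathered}
\end{equation}

The next lemma says that the compressed constraints $PA_kP$ form a nearly tight frame. It is the quantitative extremality criterion mentioned in the introduction.

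\begin{lemma}[Tight Frame]\label{lem:frame}
Simultaneously for all $Y\in P\sS P$,
\[
\|\theta^{-1}P\Phi(Y)P-Y\|_2\prec\eta\|Y\|_2.
\]
\end{lemma}

\begin{proof}
We first bound $S=\sum_{i,j\le R}\Phi(E_{ij})\Phi(E_{ij})^*$. Its norm is the squared norm of the block row $[\sum_k(A_k)_{ji}A_k^\circ]_{i,j\le R}$, which has mean zero. Each of the two terms in the derivative of this row joins $P$ to a tensor $\sum_kA_k^\circ\otimes M_k$, where $M_k=A_kP$ or $(PA_k)^T$. In Rule 1, the product with the joined indices among the columns is at most $R\sigma\alpha(P,I)$. The other product is $\|\sum_kA_k^\circ\otimes M_k\|^2$, which is at most $\sigma\omega(I,P)$ by the Cauchy--Schwarz inequality. Hence
\[
\frac{\|S\|}{n}\prec\frac1{n^2}\Big[R\sigma\tau^{3/2}+\sigma\Big(\sigma\tau^{3/2}+\frac1n\Big)\Big]\lesssim\theta\tau^3.
\]

Now let $f$ be the map $Y\mapsto P\Phi(Y)P$ on matrices supported on the low block. Its derivative consists of $Y\mapsto P\Phi(Y)\Omega P$, $Y\mapsto P\Omega\Phi(Y)P$ and the adjoints of these two maps. By \eqref{eqn:rule}, each contributes at most
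\[
\frac Cn\big[\alpha(P,I)\alpha(P,P)R+\|S\|\big]\prec\theta\tau^3\lesssim\theta^2\eta^2.
\]
By \eqref{eqn:moments}, $\theta^{-1}\bbE f$ is within $R/n$ of the identity on $P\sS P$.
\end{proof}

\begin{lemma}[Products of Constraints]\label{lem:products}
Let $a\in\{I,w\}$. Let $\pi_w=\pi$, and let $\pi_I$ be the identity map. Then
\begin{equation}\label{eqn:products}
\sup_B\sum_l\|aBGA_lw\|_2^2\prec r\nu,\qquad\sup_{|c|=1}\Big\|\pi_a\Big(\sum_{k,l}c_{kl}\,aA_kGA_lw\Big)\Big\|_2^2\prec r\nu.
\end{equation}
Moreover, if $\bar F\in\Delta$ is deterministic and $\|\bar F\|\prec\mu$, then
\begin{equation}\label{eqn:isometry}
\sup_B|2\theta^{-1}\Tr\bar FBGB-1|\prec\eta.
\end{equation}
\end{lemma}

\begin{proof}
The first sum is at most $\alpha(a,G^{3/4})\,\omega(G^{1/4},w)\prec r\nu$.

For the second bound, \eqref{eqn:moments} gives $\bbE A_kGA_l=\delta_{kl}\Gamma$, where $\Gamma$ is diagonal, scalar on the low block, and $\|\Gamma\|\lesssim1/n$. So the mean of the map in question has squared norm $m\|\pi_a(a\Gamma w)\|_2^2\lesssim m\tau^{-1/2}/n\asymp r\nu$. Its derivative has four terms. For $a\Omega A_kGA_lw$, the bound \eqref{eqn:rule} is at most a constant times
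\[
\sigma\alpha(G,w)+\frac{\sigma}{n\mu}\omega(w,G)\prec\sigma\tau^{-1/2}+\frac{r^2}{n}\tau^{-1/2}\lesssim r\nu.
\]
For $aA_k\Omega GA_lw$, it is $\frac Cn[\alpha(a,I)\alpha(G,w)+\omega(a,I)\omega(w,G)]\prec r\nu$. The other two terms are the mirror images of these, with $a$ and $w$ exchanged.

For \eqref{eqn:isometry}, consider the self-adjoint matrix $f_{kl}=2\theta^{-1}\Tr\bar FA_kGA_l$. By \eqref{eqn:moments}, $\bbE f=(1+O(\sqrt\tau))I$. The left side of \eqref{eqn:proxy} is at most
\[
\frac{C}{n\theta^2}\sup_B\sum_l\Big(\|BGA_l\bar F\|_2^2+\|\bar FBGA_l\|_2^2+\|A_l\bar FBG\|_2^2+\|GA_l\bar FB\|_2^2\Big).
\]
Note that $\bar F=\sqrt\mu\,w\bar F=\sqrt\mu\,\bar Fw$. The first sum is $\prec\mu^3r\nu$ by \eqref{eqn:products}. The next two are $\prec\mu^3\sigma\alpha(w,G)$, and the last is $\prec\mu^4\omega(w,G)\alpha(w,I)$. All four are therefore $\prec\mu^3r\nu$, and $\mu^3r\nu/(n\theta^2)\asymp\eta^2$.
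\end{proof}

\subsection{Optimality as a Fixed Point Equation}

A \emph{state} is a pair $x=(z,F)\in\bbR^m\times\Delta$. With $\varphi(u)=1/\max\{1+u,\frac12\}$, we attach to it the quantities
\begin{gather*}
d=z+\theta^{-1}\sA^*F,\qquad D=\sA d,\qquad N=gDg,\qquad T=-g\,\varphi(N)\,gDP,\\
U=P+T,\qquad X=UFU^*,\qquad K=F-P(H+D)P-PDT.
\end{gather*}
Here $D$ is a candidate Lagrange multiplier and $X$ is an unnormalized candidate solution. The next state $x^+=(z^+,F^+)$ is
\begin{equation}\label{eqn:iteration}
z^+=z+\theta^{-1}\sA^*X=d+\theta^{-1}\sA^*(X-F),\qquad F^+=(K+v^+P)_+,
\end{equation}
where $v^+$ is the unique number that makes $\Tr F^+=t$. Thus $F^+$ is the point of $\Delta$ nearest to $K$. It is a $1$-Lipschitz function of $\pi(K)$.

\begin{lemma}\label{lem:kkt}
If $x^+=x$, $v^+=v$ and $\|N\|\le\frac12$, then $OXO^*/\Tr X$ maximizes $\Tr W(\cdot)$ over $\sC$. The maximum is $2-v$, and $\rank X=\rank F$.
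\end{lemma}

\begin{proof}
Since $z^+=z$, we have $\sA^*X=0$. The high block of $Z=H+D-vI$ is positive definite because $\|N\|<1$. Its Schur complement is
\[
ZU=F-K-vP=(-K-vP)_+,
\]
which is positive semi-definite and annihilates $F$. Hence $Z\succeq0$ and $ZX=0$. Every feasible $X'$ satisfies $\Tr HX'-v=\Tr ZX'\ge0$, with equality at $X/\Tr X$. Finally, $U$ is injective on the low block.
\end{proof}

\begin{definition}[Regular States]
For $\lambda\ge1$, a state is $\lambda$-regular if, for all $B$ and all $Y\in P\sS P$,
\begin{enumerate}
\item[(a)] $\alpha(P,g)\le\lambda\tau^{3/2}$ and $\|\theta^{-1}P\Phi(Y)P-Y\|_2\le\lambda\eta\|Y\|_2$,
\item[(b)] $\|F\|\le\lambda\mu$ and $|2\theta^{-1}\Tr FBGB-1|\le\lambda\eta$,
\item[(c)] $\|D\|\le\lambda\sqrt\mu$, $\|wDw\|\le\lambda$ and $\|gDg\|\le\lambda\eta^2$,
\item[(d)] $\|\pi(wBGDw)\|_2\le\lambda\sqrt\nu$.
\end{enumerate}
\end{definition}

Condition (a) concerns only $O$. For fixed $O$ and $v$, the $\lambda$-regular states form a closed convex set.

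The map \eqref{eqn:iteration} also makes sense for nearby self-adjoint $H$ that commute with $P$. We vary the state, $O$ and $H$ together, with $\dot O=O\Omega$ and $\dot H$ commuting with $P$, and keep $v$ fixed. Dots denote one-sided directional derivatives. These exist and obey the chain rule, because all our maps are locally Lipschitz and semialgebraic. Put
\[
|\dot x|=\sqrt\theta\,|\dot z|+\|\dot F\|_2,\qquad s=\sqrt\mu\,\|\Omega\|_2+\|\dot H\|_2.
\]

\begin{lemma}[Stability]\label{lem:stability}
Let $x$ be $\lambda$-regular with $\lambda\eta\le\frac14$. With implicit constants of the form $C\lambda^C$,
\begin{gather}
\sqrt\theta\,|\dot d|\lesssim|\dot x|+s,\label{eqn:ddot}\\
\sqrt\theta\,|\dot z^+|\lesssim\eta|\dot x|+s,\qquad\|\dot F^+\|_2\lesssim\eta|\dot x|+\sqrt\theta\,|\dot z|+s,\label{eqn:xdot}\\
\sqrt\theta\,|z^+|\lesssim\eta\mu\sqrt r,\qquad\|\pi(K+PHP)\|_2\lesssim\eta\mu\sqrt r+\sqrt\theta\,|z|,\label{eqn:size}\\
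\Tr FDT=-\tfrac12\theta|d|^2+O(\eta\mu^2r).\label{eqn:energy}
\end{gather}
The bound \eqref{eqn:ddot} uses only (a) and (b).
\end{lemma}

\begin{proof}
By (a), $|\sA^*Y|\lesssim\sqrt\theta\|Y\|_2$ for $Y\in P\sS P$, and dually $\|PBP\|_2\lesssim\sqrt\theta$. By (b), $\|gBF^{1/2}\|_2\lesssim\sqrt\theta$. Since $G\succeq(I-P)/5$, it follows that $\|BF\|_2\lesssim\sqrt{\mu\theta}$, and so $|\sA^*[\Omega,F]|\lesssim\sqrt\theta\,s$. Now \eqref{eqn:ddot} follows from
\begin{equation}\label{eqn:dformula}
\dot d=\dot z+\theta^{-1}\sA^*\dot F+\theta^{-1}\sA^*[\Omega,F].
\end{equation}

Put $M=-(I+N)^{-1}gDP$, so that $T=gM=-GDP-GDgM$. By (c), $\|M\|\lesssim\sqrt\mu$ and $\|T\|\lesssim\eta^2$. The four blocks of (d) read
\begin{gather*}
\|gBGDg\|_2\lesssim\eta\mu^{1/4},\qquad\|\pi(PBGDP)\|_2\lesssim\eta\mu^{5/4},\\
\|gBGDP\|_2+\|PBGDg\|_2\lesssim\eta\mu^{3/4}.
\end{gather*}
Consequently
\begin{equation}\label{eqn:T}
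\|gBT\|_2\lesssim\eta\sqrt{\theta/\mu},\qquad\|\pi(PBT)\|_2+\|T^*BT\|_2\lesssim\eta\sqrt\theta.
\end{equation}
Also $\|PBT\|_2\lesssim\tau^{3/4}\sqrt\mu\lesssim\sqrt{\theta/\mu}$ by (a). Hence $\|BT\|_2\lesssim\sqrt{\theta/\mu}$ and $\|BX\|_2\lesssim\sqrt{\mu\theta}$.

Write $D'=\sA\dot d$, so that $\dot D=D'+[D,\Omega]$. Differentiating the equation $(I-P)(H+D-vI)U=0$ gives
\[
\dot T=-g(I+N)^{-1}(gD'P+L),\qquad L=gD'T+g[D,\Omega]U+g\dot HT.
\]
By \eqref{eqn:ddot}, \eqref{eqn:T} and (c), $\|L\|_2\lesssim\eta\mu^{-1/2}(|\dot x|+s)$. For $B=\sA b$ we have
\[
\theta\langle b,\dot z^+\rangle=\theta\langle b,\dot d\rangle+2\Real\Tr FU^*B\dot T+\Tr\dot F(U^*BU-PBP)+\Tr[B,\Omega](X-F).
\]
The last term is $O(\sqrt\theta\,s)$. The one before it is $O(\eta\sqrt\theta\|\dot F\|_2)$ by \eqref{eqn:T}, because $\Tr\dot F=0$. Furthermore,
\begin{align*}
\Tr FU^*B\dot T&=-\big\langle gBUF^{1/2},(I+N)^{-1}(gD'+L)F^{1/2}\big\rangle\\
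&=-\Tr FBGD'+O\big(\eta\sqrt\theta(|\dot x|+s)\big).
\end{align*}
Polarizing (b) gives $2\Real\Tr FBGD'=\theta\langle b,\dot d\rangle+O(\eta\theta|\dot d|)$. The main terms cancel, which proves the first bound in \eqref{eqn:xdot}.

The derivative of the Schur complement gives
\[
\dot K=\dot F-U^*(\dot H+D'+[D,\Omega])U.
\]
By \eqref{eqn:dformula} and (a), $\|\dot F-PD'P\|_2\lesssim\eta\|\dot F\|_2+\sqrt\theta|\dot z|+s$. By \eqref{eqn:T} and (c), the image under $\pi$ of the remaining terms has norm $O(\eta\sqrt\theta|\dot d|+s)$. This proves the second bound in \eqref{eqn:xdot}.

Finally, $\|F\|_2^2\le\|F\|t\lesssim\mu^2r$ and $\theta|d|^2\le\theta n\|D\|^2\lesssim\mu^2r$. As above,
\[
\Real\Tr FBT=-\Real\langle gBF^{1/2},(I+N)^{-1}gDF^{1/2}\rangle=-\tfrac12\theta\langle b,d\rangle+O(\eta\theta|d|).
\]
Taking $b$ parallel to $d$ gives \eqref{eqn:energy}. Since $\theta\langle b,z^+\rangle=\theta\langle b,d\rangle+2\Real\Tr FBT+\Tr FT^*BT$, we also obtain the first bound in \eqref{eqn:size}. The second follows from (a), \eqref{eqn:T} and
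\[
K+PHP=(F-\theta^{-1}P\Phi(F)P)-P(\sA z)P-PDT.\qedhere
\]
\end{proof}

\subsection{Regularity of the Iterates}

Let $F_0$ be the point of $\Delta$ nearest to $-PHP$. Define $x_0=(0,F_0)$ and $x_{q+1}=x_q^+$. For fixed $q$, the state $x_q$ is bounded by a power of $n$, and so is its Lipschitz constant in $(O,H,v)$. Lemma \ref{lem:poincare} therefore applies to the functions below, and we may differentiate under expectations.

\begin{proposition}\label{prop:regular}
For fixed $q$ and $\delta>0$, the state $x_q$ is $n^\delta$-regular with overwhelming probability, uniformly in $v\in[0,\mu]$.
\end{proposition}

\begin{proof}
We show by induction that, in addition,
\begin{equation}\label{eqn:induction}
|\dot x_q|\prec s\ \mbox{ simultaneously for all }(\Omega,\dot H),\qquad\sqrt\theta\,|z_q|\prec\mu\sqrt r.
\end{equation}
This is clear for $q=0$. By Lemma \ref{lem:stability}, \eqref{eqn:induction} and the regularity of $x_q$ imply \eqref{eqn:induction} for $q+1$. It remains to deduce the regularity of $x_q$ from \eqref{eqn:induction}. We drop the index $q$. Condition (a) holds by \eqref{eqn:table} and Lemma \ref{lem:frame}.

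\medskip\noindent\emph{Step 1: expectations.} Let $M$ be one of $F$, $D$ and $BGD$, where $B=\sA b$ with $b$ deterministic. If an orthogonal or unitary $Q$ commutes with $P$, then
\[
M(OQ,H)=Q^*M(O,QHQ^*)Q.
\]
Taking for $Q$ the diagonal sign matrices of determinant one shows that $\bbE M$ is diagonal. Next take $Q=e^{u\Xi}$ with $\Xi=E_{ij}-E_{ji}$, where $i$ and $j$ are both low or both high. Taking expectations and differentiating at $u=0$ gives $[\Xi,\bbE M]=\bbE\dot M$, for the variation $\Omega=0$, $\dot H=[\Xi,H]$. Thus
\begin{equation}\label{eqn:swap}
|\bbE M_{ii}-\bbE M_{jj}|\le\bbE|\dot M_{ij}|,\qquad\mbox{where }s=\sqrt2\,|h_i-h_j|.
\end{equation}
Each index $i$ lies in an interval $J$ of $\lceil r\rceil$ indices inside its own block. By \eqref{eqn:h}, $s\lesssim\mu$ for $j\in J$.

\medskip\noindent\emph{Step 2: condition (b).} The average of $F_{jj}$ over $J$ is at most $t/r\lesssim\mu$. So \eqref{eqn:induction} and \eqref{eqn:swap} give $\|\bbE F\|\prec\mu$. Rule 2, applied to the coordinates of $F$ in an orthonormal basis of $P\sS P$, gives
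\[
\|F-\bbE F\|\prec\sqrt{\mu R/n}\asymp\mu^{5/4}\ell^{3/4}.
\]
In particular $\|F\|\prec\mu$. Replacing $F$ by $\bbE F$ changes $\theta^{-1}\Tr FBGB$ by at most
\[
\theta^{-1}\|F-\bbE F\|\,\alpha(P,g)\prec\mu^{1/4}\ell^{9/4}\lesssim\eta.
\]
So \eqref{eqn:isometry} proves (b). Now \eqref{eqn:ddot} applies, and together with (a) and \eqref{eqn:induction} it gives
\begin{equation}\label{eqn:d}
|\dot d|\prec\theta^{-1/2}s,\qquad|d|^2\prec\theta^{-1}\mu^2r\asymp n\mu.
\end{equation}
Hence Rule 2 applies to $d$ with $L^2/n\prec\mu/(n\theta)\asymp1/r$.

\medskip\noindent\emph{Step 3: condition (c).} Consider $D^\circ=ODO^*=\sum d_kA_k^\circ$. By Rule 2, $\|D^\circ-\bbE D^\circ\|^2\prec\sigma/r\asymp\mu$. The matrix $D$ depends on $O$ only through the space $O^*VO$. So $D^\circ(QO)=QD^\circ(O)Q^*$ for every symmetry $Q$, and $\bbE D^\circ$ commutes with $Q$. (If $\bbF=\bbR$ and $\det Q=-1$, we also change the sign of one column of $O$, which does not affect $D^\circ$.) By (B2) and \eqref{eqn:d}, $\|\bbE D^\circ\|\prec\sqrt\mu$. Thus $\|D\|\prec\sqrt\mu$. This is our only use of (B2).

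Lemma \ref{lem:flat} gives $\alpha(E_{ii},E_{jj})\prec\theta$ and $\alpha(P_J,P_J)\prec\theta$, where $P_J$ projects onto the coordinates in $J$. By \eqref{eqn:d}, the first bound gives $|\dot D_{ij}|\prec\mu$ in \eqref{eqn:swap} for $j\in J$. The second shows that the average of $D_{jj}$ over $J$ is $\prec\sqrt{\theta/r}\,|d|\prec\mu$. Therefore $\|\bbE D\|\prec\mu$.

Let $a\in\{w,g\}$. The derivative of $aDa$ has the terms $a(\sA\dot d)a$, $aD\Omega a$ and $a\Omega Da$. The first contributes $\prec\omega(a,a)/r\prec\mu\|a\|^2$ by Rule 2. The others contribute $\prec\mu\|a\|^2$ by Rule 1. So $\|aDa\|\prec\sqrt\mu\|a\|+\mu\|a\|^2$, which proves (c).

\medskip\noindent\emph{Step 4: condition (d).} We apply Lemma \ref{lem:poincare} to the linear maps
\[
f_I:b\mapsto OBGDw\qquad\mbox{and then}\qquad f_w:b\mapsto\pi(wBGDw).
\]
By Rule 2 and \eqref{eqn:products}, the term of $\partial_\Omega f_a$ that contains $\dot d$ contributes $\prec\nu$. The other terms are covered by \eqref{eqn:rule}. We use $\|D\|^2\prec\mu$, $\|GDw\|^2\prec1/\tau$ and $\|GDw\|_2^2\le\alpha(G,w)|d|^2\prec n\nu$. The table lists the two factors in each term and bounds the two summands of \eqref{eqn:rule}.
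\[
\begin{array}{ll|ll}
\mbox{left factor}&\mbox{right factor}&\mbox{first summand}&\mbox{second summand}\\\hline
aA_k&GDw&\nu&r/(n\tau)\\
aA_kG&Dw&\nu&r/(n\sqrt\tau)\\
aA_kGD&w&\nu&r/(n\sqrt\tau)\\
w&A_kGDw&\|f_I\|^2&r/(n\tau)
\end{array}
\]
Every entry of the last column is $O(\nu)$. The last row is absent for $f_I$, because $OA_k=A_k^\circ O$. Changing signs of columns of $O$ shows that $\bbE f_I=0$. So $\|f_I\|^2\prec\nu$, and then $\|f_w-\bbE f_w\|^2\prec\nu$.

It remains to bound the diagonal matrix $\bbE f_w(b)$ for deterministic $b$. By \eqref{eqn:moments}, both $\bbE(BGB)_{ii}$ and $\bbE(BG^{3/2}B)_{ii}$ are $\prec1/n$. For the high block, the Cauchy--Schwarz inequality gives
\[
\sum_{i>R}G_{ii}^2|\bbE(BGD)_{ii}|^2\prec\frac1n\bbE\|gDG\|_2^2\prec\nu.
\]
For low $i,j$ we use \eqref{eqn:swap}. This variation leaves $G$ unchanged and has $s\lesssim\tau$. Splitting $G=G^{3/4}G^{1/4}$ and using Lemma \ref{lem:flat}, we obtain
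\[
|\bbE(BGD)_{ii}-\bbE(BGD)_{jj}|^2\prec\frac1n\bbE\big[\alpha(G^{1/4},E_{jj})|\dot d|^2\big]\prec\frac1n\Big(\frac1n+\frac\theta{\sqrt\tau}\Big)\frac{\tau^2}{\theta}.
\]
Since $\pi$ subtracts the average low diagonal entry, the squared norm of the low block of $\bbE f_w(b)$ is dominated by $R\mu^{-2}$ times this bound. That product has order $\sqrt\mu\,(\ell^{7/2}/r+\ell^3\sqrt\mu)\lesssim\nu$. This proves (d).
\end{proof}

\subsection{The Rank Law}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\lambda=\ell^{c_0}$, where $c_0>0$ is a sufficiently small absolute constant. In this proof, implicit constants may include a fixed power of $\lambda$.

\medskip\noindent\emph{Convergence.} By \eqref{eqn:xdot} with $s=0$ and convexity, the map $x\mapsto x^+$ has Lipschitz constant at most $\eta^{1/4}$ on the set of $2\lambda$-regular states, for the norm $\eta^{-1/2}\sqrt\theta|z|+\|F\|_2$. Choose $q_0=q_0(\varepsilon)$ with $\eta^{q_0/4}\le n^{-100}$. With overwhelming probability, $x_0,\dots,x_{q_0}$ are $\lambda$-regular for all $v\in[0,\mu]$ at once. This follows from Proposition \ref{prop:regular} and a union bound over a polynomially fine grid of values of $v$.

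On this event, $x_1$ is within $n^2$ of $x_0$, so $x_{q_0+1}$ is within $n^{-98}$ of $x_{q_0}$. Every state within $2n^{-98}$ of $x_{q_0}$ is $2\lambda$-regular. By induction, all later iterates stay in this ball. They converge, uniformly in $v$, to a $2\lambda$-regular fixed point $x=(z,F)$. This fixed point and the associated number $v^+$ are continuous in $v$.

\medskip\noindent\emph{The rank.} By \eqref{eqn:size}, $\sqrt\theta|z|\lesssim\eta\mu\sqrt r$, and for some real $\mu_1$,
\begin{equation}\label{eqn:K}
K+v^+P=\mu_1P-PHP+Y,\qquad\|Y\|_2\lesssim\eta\mu\sqrt r.
\end{equation}
The matrix $F$ is therefore within $\|Y\|_2$ of both $F_0$ and $(\mu_1P-PHP)_+$. By \eqref{eqn:h} and $\int_0^1(1-u^{2/3})du=\frac25$, we have $F_0=(\mu_0P-PHP)_+$ with $\mu_0=\mu(1+O(1/\ell))$. At least $r/3$ indices satisfy $h_i\le\mu_0/2$. Comparing these diagonal entries shows that $\mu_1=\mu(1+O(\eta))$. We also obtain
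\begin{equation}\label{eqn:F}
\|F-(\mu I-H)_+\|_2\lesssim\eta\mu\sqrt r.
\end{equation}

The rank of $F$ is exactly the number of positive eigenvalues of the matrix \eqref{eqn:K} on the low block. By the Hoffman--Wielandt inequality, all but $O(\eta r)$ of its ordered eigenvalues are within $\sqrt\eta\,\mu$ of the corresponding numbers $\mu_1-h_i$. By \eqref{eqn:h}, $r(1+O(\eta))$ of these numbers are positive, and $O(\sqrt\eta\,r)$ of them are within $\sqrt\eta\,\mu$ of zero. Hence
\begin{equation}\label{eqn:rankF}
\rank F=r(1+O(\sqrt\eta)).
\end{equation}

\medskip\noindent\emph{The value.} Since $F$ is the positive part of $K+v^+P$, we have $\Tr F(K+v^+P)=\|F\|_2^2$. Inserting first the definition of $K$ and then \eqref{eqn:K} gives
\[
v^+t=\Tr FH+\Tr FD+\Tr FDT,\qquad\Tr FH=\mu t-\|F\|_2^2+O(\eta\mu^2r).
\]
By (a) and the bound on $z$, both $\Tr FD=\theta\langle d-z,d\rangle$ and $\theta|d|^2$ equal $\|F\|_2^2+O(\eta\mu^2r)$. By \eqref{eqn:F} and $\int_0^1(1-u^{2/3})^2du=\frac8{35}$, we have $\|F\|_2^2=\frac47\mu t\,(1+O(\eta))$. With \eqref{eqn:energy}, this yields
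\[
v^+=\mu-\frac{\|F\|_2^2}{2t}+O(\eta\mu)=\tfrac57\mu+O(\eta\mu).
\]
So $v\mapsto v^+$ maps $[0,\mu]$ continuously into itself, and $v^+=v$ for some $v$. For this $v$, Lemma \ref{lem:kkt} and uniqueness give $X_\star=OXO^*/\Tr X$. This proves (2), and \eqref{eqn:rankF} proves (1).

Finally, $\|X-F\|_1\lesssim\|T\|t\lesssim\eta^2t$. Both matrices in \eqref{eqn:F} have rank $O(r)$, so $\|F-(\mu I-H)_+\|_1\lesssim\eta t$. Dividing by $\Tr X=t(1+O(\eta^2))$ proves (3).
\end{proof}

Part (3) and \eqref{eqn:h} also determine the spectrum.

\begin{corollary}[Spectral Profile]\label{cor:profile}
Under the hypotheses of Theorem \ref{thm:main}, with overwhelming probability, the largest $\lfloor ur\rfloor$ eigenvalues of $X_\star$ sum to $\frac52u-\frac32u^{5/3}+o(1)$, uniformly in $u\in[0,1]$.
\end{corollary}

\subsection{Few Constraints}\label{sec:few}

\begin{proof}[Proof of Theorem \ref{thm:few}]
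Put $\delta=\varepsilon/10$ and $\rho=n^\delta\sqrt m$, and shift $H$ so that $h_1=0$. The rescaled gap $n^{2/3}h_2$ converges in law to an almost surely positive variable \cite{rrv}. Together with \eqref{eqn:rigidity}, this allows us to assume that $h_i\ge n^{-\delta}(i/n)^{2/3}$ for $i\ge2$ and that $\|H\|\le5$.

We have $\Tr B^2=1$ and $\|B^2\|\le\sigma$. For fixed unit vectors $b$ and $u$, the quantity $|Bu|^2$ is a quadratic form in the uniform unit vector $Ou$. The Hanson--Wright inequality \cite{rv}, which passes from Gaussian to spherical vectors by Jensen's inequality, gives $|n|Bu|^2-1|\lesssim\sqrt{\sigma p}+\sigma p$ with probability $1-Ce^{-p}$. Take nets for $b$ and for the vectors $u$ supported on the first $k$ coordinates, with $p=C(k+m)+\log^2n$. Since $\sigma(m+\log^2n)\to0$, we obtain with overwhelming probability, for all $B$ and $k$,
\begin{equation}\label{eqn:hw}
n|Be_1|^2=1+o(1),\qquad\|BP_k\|^2\lesssim(1+\sigma k)/n.
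\end{equation}
Here $e_1$ is the first basis vector and $P_k$ projects onto the first $k$ coordinates.

As $I/n$ is strictly feasible, the minimum of $\Tr HX$ equals $v=\max_d\lambda_{\min}(H+\sA d)$. Let $D=\sA d$ with $|d|\le\rho$. Lemma \ref{lem:flat} gives $|D_{11}|\prec\sqrt\theta\rho\asymp n^\delta m/n$. If $|d|=\rho$, the vector $y=(I-P_1)De_1$ satisfies $|y|^2\ge\rho^2/(2n)$ by \eqref{eqn:hw}. Since $\|H+D\|\le6$, the quadratic form of $H+D$ at $e_1-y/6$ is then at most $D_{11}-|y|^2/6<0$. The dual objective is concave and vanishes at $d=0$, so a dual maximizer has $|d|<\rho$. For this maximizer, $v\le D_{11}=o(h_2)$.

Split the indices $i\ge2$ into dyadic intervals, and consider the block of $H^{-1/2}DH^{-1/2}$ given by intervals at $i\asymp n\xi$ and $i\asymp n\xi'$, with $\xi\le\xi'$. By Lemma \ref{lem:flat} and \eqref{eqn:hw}, its squared norm is
\[
\prec n^{4\delta}m\,(\xi\xi')^{-2/3}\min\{\xi\xi'+\theta,\ n^{-1}+\sigma\xi\}\lesssim n^{4\delta}\big(mn^{-1/3}+m^2n^{-2/3}\big).
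\]
Here we used the first entry of the minimum when $\xi\xi'\le1/n$, and the second otherwise. There are $O(\log^2n)$ blocks, so $D\succeq-H/2$ as quadratic forms on $e_1^\perp$. Thus $H+D-vI$ is positive definite on $e_1^\perp$, and its kernel has dimension at most one. By complementary slackness, this kernel contains the range of $O^*X_\star O$.
\end{proof}

\section{Correlation Matrices and Graph Patterns}\label{sec:graphs}

In this section $\bbF=\bbR$. Here and below, asymptotic formulas for the rank hold with overwhelming probability.

\begin{corollary}\label{cor:transitive}
Consider a vertex-transitive graph on $n$ vertices of degree $k\le n^{1-\varepsilon}$. Among the correlation matrices that vanish on its edges, the typical extreme point has rank
\[
(c_1+o(1))\,(1+k/2)^{3/5}n^{2/5}.
\]
\end{corollary}

\begin{proof}
After division by $n$, the set has the form \eqref{eqn:C} with $m=n-1+nk/2$. Diagonal sign matrices and graph automorphisms are symmetries, and together they act irreducibly.
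\end{proof}

The empty graph gives the elliptope and the exponent $2/5$ of \cite{hastings,am}. A disjoint union of equal cliques gives the correlation matrices with identity diagonal blocks. Transitivity is not needed for the feasible set of the Lov\'asz theta function \cite{lovasz}.

\begin{corollary}
Consider a graph with $n$ vertices and $m$ edges, where $n^{1/3+\varepsilon}\le m\le n^{2-\varepsilon}$, whose maximum degree is at most $\kappa$ times its average degree. Among the real density matrices that vanish on its edges, the typical extreme point has rank $(c_1+o(1))m^{3/5}n^{-1/5}$.
\end{corollary}

\begin{proof}
The squares of the matrices $(E_{ij}+E_{ji})/\sqrt2$, taken over the edges, sum to half the degree matrix. This gives (B1). A matrix commuting with all diagonal sign matrices is diagonal, and the only diagonal element of $V$ is zero. This gives (B2).
\end{proof}

\section{Applications}\label{sec:applications}

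\subsection{Covariance Completion from Fragments}

Sensitivity analysis for fragmentary data asks how large a feature of the covariance can be, given the entries that can be estimated \cite{wp}. Consider the simplest null model. A standardized process on $n$ equally spaced points of a circle is observed in fragments that reveal only the correlations at lags up to $k\le n^{1-\varepsilon}$, and those at lags $1,\dots,k$ all vanish. The compatible correlation matrices form the spectrahedron of Corollary \ref{cor:transitive} for a graph of degree $2k$.

The sharp bound on a uniformly random linear feature is therefore attained by a covariance with
\[
(c_1+o(1))\,(k+1)^{3/5}n^{2/5}
\]
nonzero principal components, whereas the Barvinok--Pataki bound allows about $\sqrt{2(k+1)n}$. By Corollary \ref{cor:profile}, the leading fraction $u$ of these components explains a fraction $\frac52u-\frac32u^{5/3}+o(1)$ of the variance.

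\subsection{Quantum Channels and Marginals}

Now let $\bbF=\bbC$. Constraints that require certain marginals to be maximally mixed are invariant under local unitaries, which act irreducibly. They are therefore $1$-balanced, and it only remains to count them.

\begin{corollary}
As $d\to\infty$, the typical extreme point has the following rank.
\begin{enumerate}
\item For quantum channels on $\bbC^d$, represented by their Choi states, it is $(c_2+o(1))\,d^{4/5}$.
\item For states on $\bbC^d\otimes\bbC^d$ with both marginals maximally mixed, or equivalently for unital channels, it is $(c_1+o(1))\,d^{4/5}$.
\item For states on $(\bbC^d)^{\otimes q}$ whose $k$-party marginals are all maximally mixed, with $q/6<k<q$ fixed, it is $(c_2+o(1))\binom qk^{3/5}d^{(6k-q)/5}$.
\end{enumerate}
If $1\le k<q/6$ in (3), the typical extreme state is pure with probability tending to one.
\end{corollary}

\begin{proof}
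In (1) and (2), $n=d^2$, and $m$ equals $d^2-1$ and $2(d^2-1)$ respectively. Note that $2^{3/5}c_2=c_1$. In (3), $n=d^q$ and $m=\sum_{j=1}^k\binom qj(d^2-1)^j$. Apply Theorems \ref{thm:main} and \ref{thm:few}.
\end{proof}

The ranks in (1) and (2) are numbers of Kraus operators. They should be compared with the bound $d$ of Choi \cite{choi} and the bound $\sqrt{2d^2-1}$ of Parthasarathy \cite{parthasarathy}.

The Pauli group also acts irreducibly. Both theorems therefore apply to the states of $\log_2n$ qubits in which an arbitrary set of $m$ non-identity Pauli observables has expectation zero. In the stated ranges of $m$, the typical rank is the same to leading order for all such sets, whether or not the observables commute.

\end{document}
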